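\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{A Spacetime Volume Law for\\ Short-Time Quantum Probe Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many experiments on one spin does it take to reconstruct everything within distance $r$ of it? We study this question for bounded nearest-neighbor qubit Hamiltonians on the $D$-dimensional cubic lattice, without translation invariance and with an unknown, reproducible initial state. At constant accuracy and confidence we prove three results. First, suppose that the coupling matrices are well conditioned and that the $2D$ couplings at the probe are distinct in an explicit sense. Then the Hamiltonian and the state on the ball of radius $r$ can both be learned, up to single-site changes of basis and lattice symmetries, from $\exp(O(r^{2D}\log r))$ experiments of constant duration, whatever the size of the system. Distinctness is unnecessary if the probe also covers the nearest neighbors. Second, for every Hamiltonian, learning the state from experiments of duration at most $r^{1-\alpha}$, with $\alpha>0$ fixed, takes $\exp(\Omega(r^{D+1}))$ experiments, even with quantum memory. This exponent is a spacetime volume, whereas direct tomography of the ball costs $\exp(\Theta(r^D))$. Third, the exponent is sharp up to a factor $\log r$: in one dimension by the first result, and in every dimension for a known smoothed Hamiltonian and an independent random state with maximally mixed mean. As an application, for generic translation-invariant couplings, one probe on one sample learns the distribution of i.i.d.\ on-site disorder.
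\end{abstract}

\tableofcontents

\section{Introduction}

A defect spin in a crystal touches a few degrees of freedom of a system that is, for practical purposes, infinite. The rest of the system cannot be addressed or prepared, and it is rarely homogeneous. The probe stays coherent for a limited time. Nevertheless, its signal depends on every coupling and every correlation around it, and one would like to invert this dependence.

Chen, Cotler and Huang \cite{CCH} formalized this task as \emph{quantum probe tomography}. They showed that one site determines a generic member of a twelve-parameter family of translation- and rotation-invariant Hamiltonians, given Gibbs states at adjustable temperatures. Their proof extracts a polynomial system from short-time data and certifies its solutions by a computation specific to the family. They named disordered systems and the learning of states as open directions. In both, the number of unknowns grows with the region one wants to see, so no single polynomial system can settle the matter. The natural parameter is the depth of that region:
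\begin{center}
\emph{What does it cost a probe to see everything within distance $r$?}
\end{center}

It is not obvious that the cost is finite in the thermodynamic limit. The classical method of reconstructing a network site by site needs access to a whole edge or face of a lattice in two or three dimensions \cite{BM}. Even along a chain, expressing each spin through the previous one doubles the order of the time derivatives involved, which gives a doubly exponential cost.

We give upper and lower bounds that do not depend on the size of the system.
\begin{itemize}
\item \emph{The cost is singly exponential.} Under an explicit local condition on the couplings, experiments of constant duration determine an inhomogeneous nearest-neighbor Hamiltonian and an arbitrary state on the ball, up to unavoidable symmetries. The exponent is $O(r^{2D}\log r)$.
\item \emph{A short-lived probe pays for spacetime volume.} For every Hamiltonian, experiments of duration at most $r^{1-\alpha}$ need exponent $\Omega(r^{D+1})$ to learn the state. Each of the roughly $r^D$ qubits in the ball contributes in proportion to its distance from the probe.
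\item \emph{The exponent $D+1$ is sharp.} Up to a logarithm, the first bound attains it when $D=1$. In every dimension it is attained for a known smoothed Hamiltonian and a random state with maximally mixed mean, a setting in which the lower bound also holds.
\end{itemize}
For worst-case states or unknown Hamiltonians in dimension $D\ge2$, a gap between $r^{D+1}$ and $r^{2D}$ remains.

\section{Results}

\subsection{The Setting}

\subsubsection{Computational Model}

Fix $D\ge1$ and let $r\ge2$. Write $|v|$ for the $\ell^1$ norm on $\mathbb Z^D$, and put $B_k=\{v:|v|\le k\}$ and $L_k=\{v:|v|=k\}$. There is a qubit at each site of a finite set containing $B_{r+1}$, of arbitrary size. For adjacent sites with $|w|=|u|+1$ we write $u\to w$, and call $u$ a \emph{parent} of $w$ and $w$ a \emph{child} of $u$. Every bond has this form. Throughout, a Hamiltonian is an operator
\begin{equation}\label{eq:H}
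H=\sum_v h_v\cdot\sigma_v+\sum_{u\to w}\sigma_u\cdot J_{uw}\sigma_w,
\qquad \norm{h_v}\le1,\quad \norm{J_{uw}}\le1 .
\end{equation}
Here $\sigma_v$ is the vector of Pauli operators at $v$, $h_v\in\mathbb R^3$ and $J_{uw}\in\mathbb R^{3\times3}$.

The learner can touch a set $P$ of sites. We consider the \emph{point probe} $P=\{0\}$ and the \emph{star probe} $P=B_1$. An \emph{experiment of duration $T$} has three steps.
\begin{enumerate}
\item The system starts in a state $\rho$, which is the same in every experiment.
\item The learner alternates instantaneous operations on $P$, each with finitely many outcomes, with evolution under $H$. The total evolution time is at most $T$.
\item The system is discarded.
\end{enumerate}
This is the model of \cite{CCH}, except that $\rho$ need not be thermal and cannot be tuned. We write $\rho_r$ for its marginal on $B_r$. Our algorithms are nonadaptive and use only single-qubit Clifford gates and Pauli measurements. Our lower bounds allow adaptivity, any number of operations, and a quantum memory that persists between experiments.

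\subsubsection{Identifiability}

Conjugating both $H$ and $\rho$ by single-site unitaries outside $P$ changes no outcome probability. For the point probe, neither does a signed permutation of the coordinate axes. We call pairs $(H,\rho)$ related by these transformations \emph{equivalent}. The following condition rules out any further ambiguity.

\begin{definition}[Regularity]\label{def:regular}
Let $0<\kappa\le1/2$. We call $H$ \emph{$\kappa$-regular for the star probe} if every $J_{uw}$ inside $B_{r+1}$ has smallest singular value at least $\kappa$. It is \emph{$\kappa$-regular for the point probe} if, in addition, the $2D$ matrices $J_{0w}J_{0w}^{\mathsf T}$ are pairwise at least $\kappa$ apart in operator norm.
\end{definition}

There is no condition on the fields beyond \eqref{eq:H}. Almost every Hamiltonian is regular for the point probe, for some $\kappa$. For the star probe, highly symmetric models such as the Heisenberg model are regular too.

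\subsection{Learning the Hamiltonian and the State}

Let $\partial=\ii[H,\cdot\,]$. A \emph{word} is a product of operators $\partial^j\sigma_v^a$ with $v\in P$. Each such factor contributes $j+1$ to the \emph{weight} of the word. The algorithm has two stages.
\begin{enumerate}
\item \emph{Estimate words.} Measure multi-time correlators of the probe and interpolate, to estimate the expectations of all words of weight $O(r^{2D})$.
\item \emph{Fit.} Output any $\kappa$-regular Hamiltonian and any state consistent with the estimates.
\end{enumerate}

\begin{theorem}[Joint tomography]\label{thm:main}
Let $0<\eps,\delta\le1/4$. For either probe there is an algorithm that, given $r,\kappa,\eps,\delta$, uses
\[
\frac{\log(1/\delta)}{\eps^2}\left(\frac{r\log(1/\eps)}{\kappa}\right)^{O(r^{2D})}
\]
experiments of duration $1$ and has the following guarantee. For every $\kappa$-regular $H$ and every $\rho$, with probability at least $1-\delta$ it outputs a Hamiltonian and a state on $B_r$ that, after an equivalence, are within $\eps$ of every $h_v$ and $J_{uw}$ in $B_r$ and within $\eps$ of $\rho_r$ in trace norm.
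\end{theorem}

For fixed $r$ and $\kappa$ the cost is $\eps^{-2}$ up to logarithms. We count only experiments; the fit is an exhaustive search.

The main step is Theorem~\ref{thm:expand}: every operator on the ball is a well-conditioned combination of words of weight $O(r^{2D})$. To avoid the doubling mentioned above, we express each new spin through words multiplied \emph{on the left only} by operators on the region already reached. Such coefficients can be collected from a long product and expanded once. The weights of successive layers then add. The difficulty is to separate the many paths through a lattice without multiplying on the right by general operators. We do so by commuting two operator fronts that share exactly one site.

\subsection{The Spacetime Volume Law}

With direct access to the ball, learning $\rho_r$ to constant accuracy takes $\exp(\Theta(r^D))$ copies \cite{HHJWY}. Short probe experiments need many more.

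\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\alpha\in(0,1)$. There is $c=c(D,\alpha)>0$ such that the following holds for all sufficiently large $r$. There is an ensemble of states, independent of $H$ and with maximally mixed mean, such that for every $H$ as in \eqref{eq:H} and either probe, learning $\rho_r$ to trace-norm error $1/16$ with probability $1/2$ requires
\[
\exp(c\,r^{D+1})
\]
experiments of duration $r^{1-\alpha}$. This holds even if $H$ is known and $\rho_r$ is required only up to equivalence.
\end{theorem}

For $D=1$ and constant $\kappa,\eps,\delta$, Theorem~\ref{thm:main} is therefore optimal up to a factor $\log r$ in the exponent. The proof expands an experiment in the bonds that cross $\Theta(r)$ concentric spheres. Terms that cross some sphere only rarely span too few operators to determine the state. The remaining terms cross every sphere often, and have size $\exp(-\Omega(r^{D+1}))$.

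To match the bound in higher dimensions we use smoothed analysis \cite{ST}. Call $H$ \emph{$\varsigma$-smoothed} if the entries of the $h_v$ and $J_{uw}$ in $B_r$ are independent random variables in $[-1/3,1/3]$ with densities at most $1/\varsigma$. For example, they may be arbitrary values plus uniform noise of width $\varsigma$. The other terms of $H$ are arbitrary.

\begin{theorem}[Matching upper bound]\label{thm:smooth}
Let $0<\eps,\delta\le1/4$, and let $H$ be $\varsigma$-smoothed and known on $B_r$. Suppose that either
\begin{enumerate}
\item[(a)] $\rho$ is random, independent of $H$, and $\E\rho_r$ is maximally mixed; or
\item[(b)] $\rho$ is any fixed state, and the densities of the entries of $H$ are even.
\end{enumerate}
Then the point probe learns $\rho_r$ to trace-norm error $\eps$ from
\[
\exp\Bigl(O\Bigl(\frac{r^{D+1}\log(r/\varsigma)}{\eps^2\delta}\Bigr)\Bigr)
\]
experiments of duration $1$, with probability at least $1-\delta$ over $H$, $\rho$ and the outcomes.
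\end{theorem}

Case (a) includes the ensemble of Theorem~\ref{thm:lower}. In that setting, for small constant $\eps,\delta,\varsigma$, the cost is thus $\exp(\widetilde\Theta(r^{D+1}))$ in every dimension and for every duration between $1$ and $r^{1-\alpha}$.

\subsection{Learning Disorder from One Sample}

Suppose that each bond in direction $e_a$ carries the term $\sigma_v\cdot J^{(a)}\sigma_{v+e_a}$, and that the fields $h_v$ are drawn once, independently, from a distribution $\mu$ on the unit ball. Call the couplings \emph{generic} if the $2D$ matrices $J^{(a)}J^{(a)\mathsf T}$ and $J^{(a)\mathsf T}J^{(a)}$ are invertible, are pairwise distinct, and have no common eigenvector. This holds outside a set of measure zero.

\begin{corollary}\label{cor:disorder}
Let the couplings be unknown and generic, with known quantitative bounds in these three conditions. The implied constants may depend on these bounds. Let $\eps$ be small, and let the system contain a ball whose radius is a sufficiently large multiple of $\eps^{-2/D}$. From any initial state, the point probe learns $\mu$ to L\'evy distance $\eps$, and the couplings to error $\eps$ up to lattice symmetry, with probability $0.9$, using $\exp(O(\eps^{-4}\log(1/\eps)))$ experiments of duration $1$. If the initial state is maximally mixed, $\exp(\Omega(\eps^{-2/D}))$ such experiments are necessary.
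\end{corollary}

\section{Discussion}

For regular lattices, a local probe loses no information about its surroundings beyond the evident symmetries. What limits it is conditioning. In the settings where our bounds match, $Q$ short experiments resolve the state to depth $(\log Q)^{1/(D+1)}$, up to factors of $\log\log Q$. We assume ideal instantaneous operations, and the protocols are meant to determine this scaling rather than to be practical at large $r$.

The main open problem is the worst-case exponent for $D\ge2$. The proof of Theorem~\ref{thm:smooth} shows that words of weight $O(r^{D+1})$ span all operators on the ball for almost every $H$, and that most singular values of this spanning set are as large as one could hope. It does not control the smallest one.

The lower bound concerns the state, and experiments that end before the light cone reaches the edge of the ball. Learning only the Hamiltonian may be much cheaper. Long experiments may also help: in suitable finite systems the whole state can be moved out through the probe \cite{BG}. We do not know whether they lower the exponent in a generic infinite lattice. Extending the upper bounds to dissipative dynamics would need a new idea, since we use the Leibniz rule for $\partial$.

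\appendix
\bigskip
\noindent{\LARGE\bfseries Appendices}

\paragraph{Roadmap.} Appendix~\ref{sec:related} discusses earlier work, and Appendix~\ref{sec:prelim} sets up words and operator fronts. Appendix~\ref{sec:estimate} shows how to measure words. Appendix~\ref{sec:expand} expands the operators on a ball in words, and Appendix~\ref{sec:stability} deduces Theorem~\ref{thm:main}. Appendices~\ref{sec:lower} and~\ref{sec:smooth} prove Theorems~\ref{thm:lower} and~\ref{thm:smooth}. Appendix~\ref{sec:disorder} treats disorder.

\section{Related Work}\label{sec:related}

\paragraph{Learning Hamiltonians through a probe.} Burgarth, Maruyama and Nori \cite{BMN} and Di Franco, Paternostro and Kim \cite{DPK} reconstruct special spin chains from one end, the latter without initializing the chain. Burgarth and Maruyama \cite{BM} treat excitation-conserving networks in which the accessible set ``infects'' the graph; see also \cite{BBBG}. Our subtraction rule \eqref{eq:subtract} is their infection step. Sone and Cappellaro \cite{SC} test identifiability with Gr\"obner bases. Burgarth and Yuasa \cite{BY} show that controllable finite systems with identical data are unitarily equivalent. The first half of the proof of Theorem~\ref{thm:stable} is a local, quantitative version of that idea.

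The closest work is \cite{CCH}, from which we take the model and the strategy of estimating short-time derivatives. Theorem~\ref{thm:main} removes translation invariance and thermal states, and also learns the state, but it uses many probe operations per experiment. For $D\ge2$, the isotropic family of \cite{CCH} has equal couplings at the origin, so our theorem covers its generic members only with the star probe.

More recently, Liu et al.\ \cite{Liu} learn all coefficients of a bounded-degree two-body Hamiltonian at the Heisenberg limit with one measured qubit. They assume fast single-qubit control throughout the system, which our model excludes. Matsuura et al.\ \cite{QKL} learn the spectral measure of a probe autocorrelation at infinite temperature, which need not determine $H$. Paul, Schuster and Alicea \cite{PSA} recover moments of a disorder distribution from the dynamical structure factor, a bulk measurement.

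\paragraph{Learning states through a probe.} State tomography from a subsystem under known dynamics is studied in \cite{PHW,PGT}, and coherent extraction of the state in \cite{BG,QNI}. We are not aware of earlier size-independent bounds, upper or lower, that resolve the dependence on depth beyond the cost of direct tomography.

\paragraph{Techniques.} Theorem~\ref{thm:expand} can be read as a quantitative lattice analogue of the timelike tube theorem of Borchers and Araki; see \cite{SW}. The search for a rarely crossed cut in the lower bound comes from the area law of Arad, Kitaev, Landau and Vazirani \cite{AKLV}. Lieb--Robinson bounds with tails exponential in spatial volume appear in \cite{MYLZ}. They bound the weight of operators with large support, whereas we count the directions that all control sequences together can reach. The decomposition \eqref{eq:left} is used by Mitarai and Fujii \cite{MF}. Controlling most singular values through a log-determinant is a standard device in random matrix theory.

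\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Implied constants depend only on $D$ unless stated otherwise. Let $\A_k$ be the algebra of operators supported in $B_k$, let $\tau$ be the normalized trace, and write $\rho(X)=\tr(\rho X)$. Matrices with operator entries act on vectors of operators by left multiplication. We write $\epsilon_{abc}$ for the Levi-Civita symbol.

Each term of $H$ has norm at most $3$, an operator on $j$ sites meets at most $(2D+1)j$ terms, and each commutator adds at most one site. Hence, with $C_0=6(2D+1)$,
\begin{equation}\label{eq:growth}
\norm{\partial^j\sigma_v^a}\le C_0^j\,j!\,.
\end{equation}

\subsection{Words}

\begin{definition}
A \emph{letter} is a triple $(v,a,j)$ with $v\in P$, $a\in\{1,2,3\}$ and $j\ge0$. It has weight $j+1$, depth $j+|v|$ and value $\partial^j\sigma_v^a$. A \emph{word} $W$ is a finite sequence of letters. Its weight is the sum of their weights, its depth is the maximum of their depths, and its value $W_H$ is the ordered product of their values. The empty word has value $1$. Let $\W(k,m)$ be the set of words of depth at most $k$ and weight at most $m$.
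\end{definition}

There are $e^{O(m)}$ words of weight at most $m$. If $W\in\W(k,m)$, then $W_H$ lies in $\A_k$ and depends only on the terms of $H$ inside $B_k$. For $k\ge1$ it has norm at most $(C_0k)^m$. Its adjoint is the value of the reversed word. The Leibniz rule defines $\partial W$ as a formal sum of words in $\W(k+1,m+1)$, one for each letter of $W$. For a formal linear combination $F$ of words, $|F|$ denotes the sum of the absolute values of its coefficients.

\subsection{Operator Fronts}

Define
\[
K_u^{ab}=2\sum_c\epsilon_{abc}\sigma_u^c,\qquad
\Phi_u=\sum_{w:\,u\to w}J_{uw}\sigma_w,\qquad \Psi_u=h_u+\Phi_u .
\]
The Pauli relations give $K_u^2+2\ii K_u+8=0$. Since $K_u$ is anti-Hermitian, $\norm{K_u}\le4$ and $\norm{K_u^{-1}}\le1/2$. They also give the equation of motion
\begin{equation}\label{eq:eom}
\partial\sigma_u=K_u\Bigl(\Psi_u+\sum_{v:\,v\to u}J_{vu}^{\mathsf T}\sigma_v\Bigr).
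\end{equation}
Two distinct parents $u,u'$ of a site $w$ have no other common child. So, when the couplings are invertible,
\begin{equation}\label{eq:corner}
\bigl[(J_{uw}^{-1}\Phi_u)^a,(J_{u'w}^{-1}\Phi_{u'})^b\bigr]=2\ii\sum_c\epsilon_{abc}\sigma_w^c .
\end{equation}

Let $H_j$ be the sum of the bond terms between $L_{j-1}$ and $L_j$, and let $\partial_j=\ii[H_j,\cdot\,]$. For $k\ge|u|$, the \emph{front} from $u$ to layer $k$ is
\[
x_u^k=\partial_k\partial_{k-1}\cdots\partial_{|u|+1}\sigma_u,\qquad x_u^{|u|}=\sigma_u .
\]
The map $\partial$ sends $\A_{k-1}$ into $\A_k$, and $\partial-\partial_{k+1}$ preserves $\A_k$. By induction, for $k\ge\max(1,|u|)$,
\begin{equation}\label{eq:top}
x_u^k-\partial^{k-|u|}\sigma_u\ \text{ has components in }\A_{k-1}.
\end{equation}
Also, $\partial_{|u|+1}\sigma_u=K_u\Phi_u$, and the later $\partial_j$ do not act on $u$. Therefore, for $k>|u|$,
\begin{equation}\label{eq:front}
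x_u^k=K_uz_u^k,\qquad z_u^k=\sum_{w:\,u\to w}J_{uw}x_w^k .
\end{equation}
In particular, $x_u^k$ is supported on $u$ and its descendants, is linear in $\sigma_u$, and has norm $e^{O(k)}$. Finally, if $X$ is linear in $\sigma_w$, meaning $X=\sum_a\sigma_w^aX_a$ with no $X_a$ acting on $w$, then
\begin{equation}\label{eq:twirl}
X=\tfrac14\sum_a\sigma_w^a[\sigma_w^a,X].
\end{equation}

\subsection{Separating Siblings}

\begin{lemma}\label{lem:siblings}
Let $\Phi=\sum_wJ_w\sigma_w$ be a sum over at most $2D$ sites. Suppose that the singular values of the $J_w$ lie in $[\kappa,1]$ and that the $J_wJ_w^{\mathsf T}$ are pairwise at least $\kappa$ apart. Then each $\sigma_w^a$ is a real linear combination, with coefficients at most $\kappa^{-O(1)}$, of nested brackets $\ii[\cdot,\cdot]$ of components of $\Phi$. Each term has at least one and at most $O(1)$ brackets.
\end{lemma}

\begin{proof}
A product of nonzero quadratic forms is nonzero. By compactness, any $O(1)$ quadratic forms of norm one are therefore simultaneously $\Omega(1)$ in absolute value at some unit vector. So there is a unit $t\in\mathbb R^3$ for which the numbers $\lambda_w=\norm{J_w^{\mathsf T}t}^2\ge\kappa^2$ are pairwise $\Omega(\kappa)$ apart.

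The map $\mathcal N=\frac14[t\cdot\Phi,[t\cdot\Phi,\cdot\,]]$ sends $y\cdot\sigma_w$ to $\lambda_w(\Pi_wy)\cdot\sigma_w$, where $\Pi_w$ projects onto the plane orthogonal to $J_w^{\mathsf T}t$. Let $g$ be the Lagrange polynomial that equals $1$ at $\lambda_w$ and vanishes at $0$ and at the other $\lambda_v$. Then $g(\mathcal N)(y\cdot\Phi)=(\Pi_wJ_w^{\mathsf T}y)\cdot\sigma_w$. Suitable vectors $y$ of norm at most $1/\kappa$ give two orthonormal components of $\sigma_w$. Their bracket gives the third.
\end{proof}

\section{Estimating Words from Probe Data}\label{sec:estimate}

\begin{lemma}\label{lem:measure}
Let $m\ge2$ and $0<\eta,\delta\le1/4$. With probability at least $1-\delta$, the numbers $\rho(W_H)$ for all words of weight at most $m$ can be estimated to error $\eta$ from
\[
\eta^{-2}\log(1/\delta)\,\bigl(m+\log(1/\eta)\bigr)^{O(m)}
\]
nonadaptive experiments of duration $1$.
\end{lemma}

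\begin{proof}
Let $W$ have letters $(v_l,a_l,j_l)$ for $1\le l\le p$, where $p\le m$. Put $X(t)=e^{\ii Ht}Xe^{-\ii Ht}$ and
\[
f(s)=\rho\bigl(\sigma_{v_1}^{a_1}(t_1)\cdots\sigma_{v_p}^{a_p}(t_p)\bigr),\qquad t_l=s_l+\dots+s_p .
\]
For nonnegative $s$, this is obtained from $\rho$ by evolving for time $s_p$, multiplying on the left by $\sigma_{v_p}^{a_p}$, evolving for time $s_{p-1}$, and so on, and finally taking the trace. For a Pauli operator $\sigma$, let $P_\pm=(1\pm\sigma)/2$ and $U_\pm=(1\pm\ii\sigma)/\sqrt2$. Then
\begin{equation}\label{eq:left}
\sigma X=(P_+XP_+-P_-XP_-)-\tfrac{\ii}{2}(U_+XU_+^\dagger-U_-XU_-^\dagger).
\end{equation}
At each step, with equal probability, either measure $\sigma$ and record $\pm2$, or apply a uniformly random $U_\pm$ and record $\mp2\ii$. The product of the records has mean $f(s)$ and modulus $2^p$.

Now $\rho(W_H)=\prod_l(d/dt_l)^{j_l}f(0)$, where $d/dt_1=d/ds_1$ and $d/dt_l=d/ds_l-d/ds_{l-1}$ for $l>1$. This is a signed sum of at most $2^m$ mixed $s$-derivatives of order at most $m$.

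Let $h=1/(4C_0p)$ and $M\ge m$. For a univariate polynomial of degree at most $M$, the $j$th derivative at $0$ is a linear combination of its values at the $M+1$ Chebyshev nodes of $[0,h]$. By Markov's inequality for polynomials and the standard bound on the Lebesgue constant, the absolute values of the weights sum to at most $(M+1)(2M^2/h)^j$. Taking products, we obtain a rule with nodes in $[0,h]^p$ and total absolute weight $B=M^{O(m)}$ that computes the required derivative exactly on polynomials of degree at most $M$.

By \eqref{eq:growth}, $|f|\le2^p$ on the complex polydisc $|s_l|\le2h$. So on $[0,h]^p$, the function $f$ is within $2^{p-M}$ of its Taylor polynomial of total degree $M$, and the rule has bias at most $2^{p-M}B$. This is below $\eta/2$ for some $M=O((m+\log(1/\eta))^2)$. Sampling nodes in proportion to their absolute weights gives an estimator of modulus at most $2^pB$. Hoeffding's inequality and a union bound over words finish the proof. Every experiment lasts at most $ph\le1$.
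\end{proof}

\section{Expanding a Ball in Words}\label{sec:expand}

In this section and the next, $H$ is $\kappa$-regular, $R=r+1$ and $\Lambda=C_0R/\kappa$.

\begin{theorem}\label{thm:expand}
There is $m=O(R^{2D})$ such that, for each $k\le R$, every $X\in\A_k$ equals $F_H$ for a combination $F$ of words in $\W(k,m)$ with $|F|\le\Lambda^m\norm X$.
\end{theorem}

\subsection{One-Sided Cost}

For $1\le k\le R$ and $X\in\A_k$, let $c_k(X)$ be the least integer $m\ge0$ for which
\[
X=\sum_{W\in\W(k,m)}a_WW_H,\qquad a_W\in\A_{k-1},\qquad \sum_W\norm{a_W}\le\Lambda^m ,
\]
or $\infty$ if there is none. For a vector, take the maximum over its components. We use two rules.
\begin{description}
\item[(L)] If $a,b\in\A_{k-1}$ have norm at most $\Lambda^s$, then $c_k(aX+bY)\le\max(c_k(X),c_k(Y))+s+1$.
\item[(R)] If $j\le k$, $Y\in\A_j$, and $X\in\A_k$ commutes with $\A_{j-1}$, then $c_k(XY)\le c_k(X)+c_j(Y)$.
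\end{description}
The first is immediate. For the second, write $Y=\sum b_{W'}W'_H$ with $b_{W'}\in\A_{j-1}$. Then
\[
XY=\sum b_{W'}XW'_H=\sum b_{W'}a_WW_HW'_H .
\]

Our starting point is
\begin{equation}\label{eq:start}
c_k(x_v^k)=O(R)\qquad(v\in B_1,\ 1\le k\le R).
\end{equation}
To see this, note that each component of $\sigma_v$ is the value of a combination $F$ of words in $\W(1,O(1))$ with $|F|\le\kappa^{-O(1)}$. This is trivial for $v\in P$. Otherwise it follows from Lemma~\ref{lem:siblings}, because $\Psi_0=K_0^{-1}\partial\sigma_0$ and the scalar $h_0$ drops out of brackets. Now differentiate $k-|v|$ times and apply \eqref{eq:top} and (L).

\subsection{Selecting a Branch}

By \eqref{eq:front}, a front is determined by those of a parent and of that parent's other children:
\begin{equation}\label{eq:subtract}
x_w^k=J_{uw}^{-1}\Bigl(K_u^{-1}x_u^k-\sum_{v\ne w:\,u\to v}J_{uv}x_v^k\Bigr).
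\end{equation}
By (L), its cost exceeds the largest of their costs by at most $O(1)$. The next lemma isolates a child without knowing the others.

\begin{lemma}\label{lem:branch}
Let $w\in L_j$ have nonzero coordinates $w_a$ and $w_b$, with $a\ne b$. Obtain $u$ from $w$ by moving $w_a$ one step toward zero, and obtain $u'$ from $w$ by setting $w_b$ to zero. Then for $j<k\le R$,
\[
c_k(x_w^k)\le c_k(x_u^k)+c_j(x_{u'}^j)+O(R).
\]
\end{lemma}

\begin{proof}
Let $Y=x_{u'}^j$ and $z=z_u^k$. Iterating \eqref{eq:front} gives $Y=\sum_{v\in L_j}M_v\sigma_v$. Here $M_v$ is a $3\times3$ matrix over $\A_{j-1}$: it is the sum, over directed paths from $u'$ to $v$, of the product of the matrices $KJ$ along the path.

Along a directed path, no coordinate decreases in absolute value or changes sign. Since $u'_a=w_a$, no child of $u$ other than $w$ can be reached from $u'$. Moreover, there is exactly one path from $u'$ to $w$. Hence $M_w$ is invertible, with $\norm{M_w^{-1}}\le\kappa^{-R}$.

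For $v\in L_j$, the only site of $B_j$ on which $x_v^k$ acts is $v$. Thus $z$ commutes with $\A_{j-1}$, and
\[
[Y^\beta,z^\gamma]=\sum_{\beta',\gamma'}M_w^{\beta\beta'}J_{uw}^{\gamma\gamma'}\,[\sigma_w^{\beta'},(x_w^k)^{\gamma'}].
\]
We bound the cost of $z^\gamma Y^\beta$ by (R). We bound that of $Y^\beta z^\gamma$ by (L), since $Y^\beta\in\A_{k-1}$ has norm $e^{O(R)}$. As $z=K_u^{-1}x_u^k$, the left side costs at most $c_k(x_u^k)+c_j(Y)+O(R)$.

Multiplying on the left by $M_w^{-1}$ and $J_{uw}^{-1}$ yields each commutator on the right, at an extra cost $O(R)$. Since $\sigma_w^\beta\in\A_{k-1}$, identity \eqref{eq:twirl} then yields $x_w^k$ at an extra cost $O(1)$.
\end{proof}

\begin{lemma}\label{lem:fronts}
For $|w|<k\le R$ we have $c_k(x_w^k)=O(R^D)$.
\end{lemma}

\begin{proof}
Let $q_s$ be the maximum of $c_k(x_w^k)$ over $|w|<k\le R$ and sites $w$ with at most $s$ nonzero coordinates.

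Suppose that $w$ lies on an axis, $|w|\ge2$, and $u$ is its parent. The other children of $u$ have the form $u+e$, with $e$ a unit vector perpendicular to the axis. Apply Lemma~\ref{lem:branch} to $u+e$ with $u'=e$, and use \eqref{eq:start}. Each of these children costs at most $c_k(x_u^k)+O(R)$, and by \eqref{eq:subtract} so does $w$. Hence $q_1=O(R^2)$.

Suppose that $w$ has $s\ge2$ nonzero coordinates. Apply Lemma~\ref{lem:branch} $|w_a|$ times with the same $a$ and $b$. Every auxiliary site $u'$, and the site reached at the end, has $s-1$ nonzero coordinates. So $q_s\le q_{s-1}+R(q_{s-1}+O(R))$, which gives $q_s=O(R^{s+1})$.

The lemma now holds in the slab $|w_D|\le1$. For $D=1$ this is \eqref{eq:start}. For $D\ge2$, a site in the slab either has a zero coordinate, or costs at most $2q_{D-1}+O(R)$ by one application of Lemma~\ref{lem:branch} with $a=D$.

If $|w_D|\ge2$, use \eqref{eq:subtract} with the parent of $w$ in direction $D$. That parent and its other children all have last coordinate of absolute value $|w_D|-1$. Induction on $|w_D|$ adds only $O(R)$ to the bound for the slab.
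\end{proof}

\subsection{Proof of Theorem~\ref{thm:expand}}

We first show that $c_k(\sigma_w)=O(R^D)$ for $w\in L_k$. For $k=1$ this follows from \eqref{eq:start}. Let $k\ge2$. For $u\in L_{k-1}$, the vector $\Phi_u=K_u^{-1}x_u^k$ costs $O(R^D)$ by Lemma~\ref{lem:fronts}, and it commutes with $\A_{k-1}$. If $w$ has at least two parents, the claim follows from \eqref{eq:corner} and (R). Otherwise $w$ lies on an axis, every other child of its parent has two parents, and the claim follows from \eqref{eq:subtract}.

By (R), every Pauli string $S$ on $L_k$ has $c_k(S)=O(|L_k|R^D)$. Any $X\in\A_k$ is a sum $\sum_SX_SS$ of $4^{|L_k|}$ terms, with $X_S\in\A_{k-1}$ and $\norm{X_S}\le\norm X$. Hence, for some $m_k=O(|L_k|R^D)$,
\[
X=\sum_{W\in\W(k,m_k)}a_WW_H,\qquad a_W\in\A_{k-1},\qquad\sum_W\norm{a_W}\le\Lambda^{m_k}\norm X .
\]
Expand each $a_W$ by induction on $k$, starting from $\A_0=\operatorname{span}\{1,\sigma_0^a\}$. The weights and the exponents of $\Lambda$ add up to $O(|B_R|R^D)=O(R^{2D})$. \qed

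\section{Quantitative Identifiability}\label{sec:stability}

The expansion in Theorem~\ref{thm:expand} depends on $H$, which is unknown. We show that this does not increase the order of the exponent. Take $m$ from that theorem, with $m\ge|B_R|$, and put $\Gamma=\Lambda^m\ge4^{|B_R|}$.

\begin{theorem}\label{thm:stable}
Let $H$ and $H'$ be $\kappa$-regular, and suppose that $|\rho(W_H)-\rho'(W_{H'})|\le\eta$ for all $W\in\W(R,4m)$. After an equivalence is applied to $(H',\rho')$, the parameters of $H$ and $H'$ in $B_r$ differ by at most $\Gamma^{O(1)}\eta$, and $\norm{\rho_r-\rho'_r}_1\le\Gamma^{O(1)}\eta$.
\end{theorem}

We need one elementary fact. Call an operator \emph{one-body} if it has the form $c+\sum_vn_v\cdot\sigma_v$, with real coefficients and $O(1)$ sites.

\begin{fact}\label{fact:onebody}
Suppose that one-body operators $X^1,X^2,X^3$ satisfy $X^aX^b=\delta_{ab}+\ii\sum_c\epsilon_{abc}X^c$ up to a sufficiently small error $\xi$. Then $X$ is within $O(\xi)$ of $O\sigma_v$ for some site $v$ and some rotation $O\in SO(3)$.
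\end{fact}

\begin{proof}
Expand $(X^a)^2$ in Pauli strings. This gives $(c^a)^2+\sum_v\norm{n_v^a}^2=1+O(\xi)$. It also shows that $|c^a|\norm{n_v^a}$ and $\norm{n_v^a}\norm{n_{v'}^a}$ are $O(\xi)$ for $v\ne v'$. So all but one of the summands of $X^a$ are $O(\xi)$. The three dominant summands nearly anticommute, so they are nonscalar and act on the same site. The relations now say that their coefficient vectors form a right-handed orthonormal frame up to $O(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Only the restrictions to $B_R$ enter, so we may take the lattice to be $B_R$. We may assume that $\eta\le\Gamma^{-C}$ for a large constant $C$, since otherwise the claim is trivial. Primes denote objects built from $H'$.

\emph{Step 1: relations transfer.} Let $F$ be a combination of words in $\W(R,2m)$ with $F_H=0$. We claim that
\begin{equation}\label{eq:relation}
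\norm{F_{H'}}\le\Gamma^3|F|\eta .
\end{equation}
For a Pauli string $S$ on $B_R$, averaging over Pauli strings $S'$ on $B_R$ gives
\[
\tau(SF_{H'})=\E_{S'}\,\rho'(S'S\,F_{H'}\,S').
\]
Expand $S'S$ and $S'$ in words by Theorem~\ref{thm:expand} for $H'$. The resulting combination of words in $\W(R,4m)$ has coefficient sum at most $\Gamma^2|F|$, and its value for $H$ is zero. Hence $|\tau(SF_{H'})|\le\Gamma^2|F|\eta$. Summing over $S$ proves \eqref{eq:relation}.

\emph{Step 2: an approximate homomorphism.} For each Pauli string $S$ on $B_R$, choose an expansion $s(S)$ for $H$ from Theorem~\ref{thm:expand}, using the least $k$ with $S\in\A_k$. Use the empty word for $1$, and a single letter for $\sigma_v^a$ with $v\in P$. Extend $s$ linearly, so that $|s(X)|\le\Gamma^2\norm X$. Define $\phi(X)=s(X)_{H'}$.

The combinations $s(XY)-s(X)s(Y)$ and, for $X\in\A_r$, $s(\partial X)-\partial s(X)$ vanish for $H$. So by \eqref{eq:relation} there is $\eta_1=\Gamma^{O(1)}\eta$ such that, for $X,Y\in\A_R$ of norm at most one,
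\begin{equation}\label{eq:phi}
\begin{gathered}
\norm{\phi(XY)-\phi(X)\phi(Y)}\le\eta_1,\qquad |\rho'(\phi(X))-\rho(X)|\le\eta_1,\\
\norm{\phi(\partial X)-\partial'\phi(X)}\le\eta_1\quad\text{if }X\in\A_r .
\end{gathered}
\end{equation}
The map $\phi$ fixes $1$ and the probe spins. An equivalence applied to $(H',\rho')$ conjugates the values of $\phi$ and preserves these properties.

\emph{Step 3: $\phi$ acts site by site.} We prove the following by induction on $k\le R$. After an equivalence, and up to an error $\xi_k=\kappa^{-O(k)}\eta_1$,
\begin{equation}\label{eq:ind}
\phi(\sigma_v)=\sigma_v\ \ (v\in B_k),\qquad h_v=h'_v\ \ (|v|<k),\qquad J_{uw}=J'_{uw}\ \ (w\in B_k).
\end{equation}
This holds for $k=0$. In the step from $k$ to $k+1$, write $\approx$ for equality up to $\kappa^{-O(1)}\xi_k$. By \eqref{eq:phi}, relations $\phi(X)\approx X'$ between operators of norm $\kappa^{-O(1)}$ pass to polynomials of bounded degree with coefficients $\kappa^{-O(1)}$. Solving \eqref{eq:eom} for $\Psi_u$ therefore gives
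\begin{equation}\label{eq:psi}
\phi(\Psi_u)\approx\Psi'_u\qquad(u\in L_k).
\end{equation}
It suffices to arrange that $\phi(\sigma_w)\approx\sigma_w$ for $w\in L_{k+1}$. Comparing Pauli coefficients in \eqref{eq:psi} then gives the new parameter bounds in \eqref{eq:ind}.

Suppose first that $k\ge1$. Let $w\in L_{k+1}$ have distinct parents $u,u'$. Identity \eqref{eq:corner} writes $\sigma_w$ as a real combination of the brackets $\ii[\Psi_u^a,\Psi_{u'}^b]$. The same combination of primed brackets is a one-body triple supported on $w$. By \eqref{eq:phi} and Fact~\ref{fact:onebody}, $\phi(\sigma_w)\approx O_w\sigma_w$ for a rotation $O_w$. A unitary on $w$ removes $O_w$.

Now let $w\in L_{k+1}$ lie on an axis, with parent $u$. Then
\[
\sigma_w=J_{uw}^{-1}\Bigl(\Psi_u-h_u-\sum_{v\ne w:\,u\to v}J_{uv}\sigma_v\Bigr),
\]
and the other children $v$ have already been treated. So $\phi(\sigma_w)$ is close to a one-body triple on the children of $u$. By Fact~\ref{fact:onebody}, it is close to a rotated spin at one child. That child is $w$, because $\phi(\sigma_w)$ nearly commutes with $\phi(\sigma_v)\approx\sigma_v$ for every other child $v$. Again we remove the rotation.

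It remains to treat $k=0$. For the star probe there is nothing to arrange. For the point probe, Lemma~\ref{lem:siblings} and \eqref{eq:psi} show that, for $w\in L_1$, the triple $\phi(\sigma_w)$ is close to a one-body triple on $L_1$. Hence $\phi(\sigma_w)\approx O_w\sigma_{\pi(w)}$. Distinct triples nearly commute, so $\pi$ is a permutation of $L_1$. Remove the rotations. Then \eqref{eq:psi} gives $J_{0w}\approx J'_{0,\pi(w)}$, and \eqref{eq:eom} gives $\phi(\Psi_w)\approx\Psi'_{\pi(w)}$.

The vectors $\Psi_w$ and $\Psi_{-w}$ commute, so $\Psi'_{\pi(w)}$ and $\Psi'_{\pi(-w)}$ nearly commute. By \eqref{eq:corner} for $H'$, the sites $\pi(w)$ and $\pi(-w)$ have no common child. They are therefore opposite. So $\pi$ extends to a signed permutation of the axes, and an equivalence removes it. This completes the induction.

\emph{Step 4: the state.} We have $\xi_R\le\Gamma^{O(1)}\eta$. By \eqref{eq:phi} and \eqref{eq:ind}, every Pauli string $S$ on $B_r$ satisfies $\norm{\phi(S)-S}=O(|B_r|\xi_R)$. Hence $|\rho(S)-\rho'(S)|\le\Gamma^{O(1)}\eta$. Summing over the at most $\Gamma$ strings bounds the trace norm.
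\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=\eps\Gamma^{-C}$ for a large constant $C$. By Lemma~\ref{lem:measure}, estimate $\rho(W_H)$ to error $\eta/2$ for all $W\in\W(R,4m)$. Choose a $\kappa$-regular Hamiltonian and a state on $B_R$ that match the estimates to within $\eta/2$, and output their restrictions to $B_r$. With probability at least $1-\delta$, the true pair is a candidate, and every candidate is accurate by Theorem~\ref{thm:stable}. The number of experiments is
\[
\eps^{-2}\log(1/\delta)\,\Lambda^{O(m)}\bigl(m\log\Lambda+\log(1/\eps)\bigr)^{O(m)},
\]
which has the stated form.
\end{proof}

\section{A Lower Bound for Every Hamiltonian}\label{sec:lower}

It suffices to treat the star probe. Let $T=r^{1-\alpha}$ and $d=2^{|B_r|}$. Constants in this section may depend on $\alpha$.

Keep all classical records in the learner's memory and dilate every operation. An experiment then becomes a unitary $U$, consisting of evolution under $H$ for time $T$ interrupted by unitaries on $B_1$ and the memory. Adaptive timing is covered by placing a controlled unitary at each of the finitely many times that might be used.

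\begin{lemma}\label{lem:few}
For large $r$ there are $\eta=\exp(-\Theta(r^{D+1}))$ and a space $\cV$ of system operators, independent of the experiment, with $\dim\cV\le\sqrt d$ and the following property. For every experiment $U$ and every memory operator $E$ with $\norm E\le1$, the operator $U^\dagger EU$ is within $\eta$ of $\cV\otimes\{\text{memory operators}\}$ in operator norm.
\end{lemma}

\begin{proof}
Put $\ell=\lfloor c_1r\rfloor$ and $p=\lfloor c_1r^D/\log r\rfloor$, for a small constant $c_1$. Expand $U$ and $U^\dagger$ in Dyson series in the Pauli terms of $H_2+\dots+H_{\ell+1}$. The absolute values of their coefficients sum to some $G=O(r^D)$. The terms of $U^\dagger EU$ with $q$ insertions have integrated norm at most $(2TG)^q/q!$.

Consider first the terms with more than $p$ insertions from each of $H_2,\dots,H_{\ell+1}$. Their total norm is at most
\[
\sum_{q>p\ell}\Bigl(\frac{2eTG}{q}\Bigr)^q\le\bigl(O(r^{-\alpha}\log r)\bigr)^{p\ell}=\exp(-\Omega(r^{D+1})).
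\]

Assign every other term to the least $j\in\{1,\dots,\ell\}$ for which it has at most $p$ insertions from $H_{j+1}$. In class $j$, the insertions from $H_{j+2},\dots,H_{\ell+1}$ are unrestricted. Summing over them restores the evolution under all terms of $H$ supported outside $B_j$. Neither $E$ nor the controls act there. So class $j$ is an integral, of total absolute weight at most $e^{2TG}$, of operators
\[
Y\otimes\sigma_{v_1}^{a_1}(t_1)\cdots\sigma_{v_q}^{a_q}(t_q),\qquad q\le p,\quad v_l\in L_{j+1},\quad t_l\in[0,T].
\]
Here $Y$ acts on $B_j$ and the memory, and has norm at most one. The Pauli operators evolve under the terms outside $B_j$, and this evolution does not depend on the experiment.

Cover $[0,T]$ by a grid of spacing $1/(2C_0)$. Replace each $\sigma_v^a(t)$ by its Taylor polynomial of degree $M=r^{D+2}$ at the nearest grid point. By \eqref{eq:growth}, each factor changes by at most $2^{-M}$. The total error is at most
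\[
\ell e^{2TG}\cdot2p\,2^{-M}=\exp(-\Omega(r^{D+2})).
\]
For each $j$, the approximating factors and the identity lie in a fixed space of dimension $r^{O(1)}$. Let $\cV$ be the sum over $j$ of $\A_j$ tensored with the span of the $p$-fold products from this space. Then
\[
\dim\cV\le\ell\,4^{|B_\ell|}\,r^{O(p)}=\exp(O(c_1r^D)),
\]
which is at most $\sqrt d$ when $c_1$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $z\in\{\pm1\}^{d/2}$, let $Z=\sigma_0^3\otimes\operatorname{diag}(z)$ on $B_r$. Let $\rho^z$ be $(1+Z)/d$ on $B_r$, tensored with the maximally mixed state elsewhere. Choose $z$ uniformly. The mean state is maximally mixed, and $\rho^z(X)=\tau(X)+\tau(ZX)$.

Each $Z$ is a unit vector for the inner product $\tau(X^\dagger Y)$. Project it orthogonally onto $\cV$, and cover the unit ball of $\cV$ by balls of radius $\eta$. This partitions the sign vectors into at most $(3/\eta)^{2\sqrt d}=2^{o(d)}$ classes, within which the projections differ by at most $2\eta$.

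Let $z,z'$ be in one class and let $\omega$ be a memory state. By Lemma~\ref{lem:few}, the partial expectation of $U^\dagger EU$ in $\omega$ is within $\eta$ of an element of $\cV$ of norm at most $2$. Thus
\[
\bigl|\tr\bigl[((\rho^z-\rho^{z'})\otimes\omega)\,U^\dagger EU\bigr]\bigr|\le4\eta+2\eta .
\]
Now replace $\rho^z$ by $\rho^{z'}$ in one experiment at a time. After $Q$ experiments, the two output distributions differ by at most $3Q\eta$ in total variation.

Next we count the $z$ for which a given output is correct. The distance $\norm{\rho^z_r-\rho^{z'}_r}_1$ is twice the relative Hamming distance between $z$ and $z'$. So the $z$ within $1/8$ of a given state lie in a Hamming ball of relative radius $1/8$, which has at most $2^{0.55\,d/2}$ elements. The states equivalent to a given output have a $1/16$-net of size $\exp(O(|B_r|\log|B_r|))=2^{o(d)}$. So each output is correct for at most $2^{0.55\,d/2+o(d)}$ vectors $z$.

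Finally, replace the output distribution for each $z$ by that of a fixed representative of its class. The success probability is at most
\[
3Q\eta+2^{o(d)}\cdot2^{0.55\,d/2}\cdot2^{-d/2}=3Q\eta+o(1).
\]
Success with probability $1/2$ therefore requires $Q=\Omega(1/\eta)$.
\end{proof}

\section{A Matching Bound for Smoothed Hamiltonians}\label{sec:smooth}

Here $P=\{0\}$ and $d=2^{|B_r|}$. We first find one Hamiltonian for which short words span the ball. A determinant then transfers this property to smoothed Hamiltonians.

\subsection{A Comb}

\begin{lemma}\label{lem:comb}
There are a Hamiltonian $H$ and an $m=O(r^{D+1})$ such that the operators $W_H$ with $W\in\W(r,m)$ span $\A_r$.
\end{lemma}

\begin{proof}
Form a spanning tree by joining each $w\ne0$ to the site obtained by moving its last nonzero coordinate one step toward zero. In this proof, parents and children refer to the tree. Order the children of the origin arbitrarily. Order the children of every other vertex so that the one continuing in a straight line comes last. A path from the origin has at most $D$ straight segments. So the number $n(v)$ of steps to a non-last child on the path to $v$ is at most $D$.

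Set all fields and all couplings off the tree to zero. On the bond to the $l$th child, let the coupling be $l/(2D)$ times the identity. Lemma~\ref{lem:siblings} then applies to any set of siblings.

List the vertices in depth-first preorder. For $\max(1,|v|)\le k\le r$, let $\A(v,k)$ be the algebra on $B_{k-1}$ and the sites of $L_k$ listed strictly before $v$. Say that $X$ has \emph{$(v,k)$-weight at most $q$} if it is a sum of terms $aW_H$ with $a\in\A(v,k)$ and $W\in\W(k,q)$.

We claim that $x_v^k$ has $(v,k)$-weight at most $C^{n(v)}(r+1)$ for a constant $C$. For $v=0$ this is \eqref{eq:top}. Let $v\in L_j$ have parent $u$, and let $q$ be the bound for $u$. For $k\ge j$, sum over $v$ and its later siblings to define
\[
y^k=\sum_{v'\ge v}J_{uv'}x_{v'}^k=K_u^{-1}x_u^k-\sum_{v'<v}J_{uv'}x_{v'}^k .
\]
The fronts of the earlier siblings lie in $\A(v,k)$, and $\A(u,k)\subseteq\A(v,k)$. So $y^k$ has $(v,k)$-weight at most $q$. If $v$ is the last child, this proves the claim.

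Otherwise, note that every $y^k$ commutes with $\A(v,j)$. As in rule (R), weights therefore add in products of components of $y^j$. By Lemma~\ref{lem:siblings}, $\sigma_v=x_v^j$ has $(v,j)$-weight $O(q)$. For $k>j$, the same commutation shows that $y^k\sigma_v^a$ has $(v,k)$-weight $O(q)$. So does $\sigma_v^ay^k$, since $\sigma_v^a\in\A_{k-1}$. By \eqref{eq:twirl},
\[
J_{uv}x_v^k=\tfrac14\sum_a\sigma_v^a[\sigma_v^a,y^k],
\]
which proves the claim.

In particular, $\sigma_v$ has $(v,|v|)$-weight $O(r)$. Adjoin the sites of $B_r$ layer by layer, and in the listed order within each layer. An operator on the enlarged region has the form $X_0+\sum_aX_a\sigma_v^a$, with all coefficients in $\A(v,|v|)$. So each site increases the required weight by $O(r)$, for a total of $O(r|B_r|)$.
\end{proof}

\subsection{Most Singular Values Are Large}

Take $m\ge|B_r|$ as in Lemma~\ref{lem:comb}. Fix words $W_1,\dots,W_{d^2}\in\W(r,m)$ whose values form a basis for the comb. Regard $\A_r$ as a Hilbert space with the Pauli strings as an orthonormal basis. For general $H$, let $\sF$ be the square matrix with columns $(W_l)_H$. For $\lambda>0$, let $\Pi$ project onto its left singular vectors with singular value at least $e^{-\lambda}$.

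\begin{lemma}\label{lem:logdet}
For $\varsigma$-smoothed $H$, we have $\E\tr(1-\Pi)\le d^2A/\lambda$, where $A=\Theta(m\log(r/\varsigma))$.
\end{lemma}

\begin{proof}
The determinant of $\sF$ is a polynomial of degree at most $md^2$ in the parameters, with coefficients in $\mathbb Z[\ii]$. It is nonzero by Lemma~\ref{lem:comb}. If a real random variable $\theta$ has density at most $1/\varsigma$, then for every $\zeta\in\mathbb C$,
\[
\E\log|\theta-\zeta|\ge\frac1\varsigma\int_{-\varsigma/2}^{\varsigma/2}\log|x|\,dx=-\log(2e/\varsigma).
\]
Factor the determinant as a polynomial in the first parameter, and apply this bound to each linear factor. Repeat with the leading coefficient and the next parameter. The process uses at most $md^2$ linear factors and ends with a nonzero Gaussian integer. Hence
\[
\E\log|\det\sF|\ge-md^2\log(2e/\varsigma).
\]
Every singular value $s_l$ is at most $d(C_0r)^m$. It follows that $\E\sum_l\max(0,\log(1/s_l))\le d^2A$. Each singular value below $e^{-\lambda}$ contributes more than $\lambda$ to this sum.
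\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Define an operator $\tilde\rho$ on the Hilbert space $\A_r$ by $\tilde\rho X=X\rho_r/d$. Under the identification $\A_r\cong\mathbb C^d\otimes\mathbb C^d$, it is the density operator $(1/d)\otimes\rho_r^{\mathsf T}$. A trace-norm estimate of $\tilde\rho$ thus gives one of $\rho_r$. We claim that
\begin{equation}\label{eq:loss}
\E\tr\bigl((1-\Pi)\tilde\rho\bigr)\le2A/\lambda .
\end{equation}
In case (a), $\tilde\rho$ is independent of $\Pi$ and has mean $1/d^2$, so Lemma~\ref{lem:logdet} applies.

In case (b), let $S$ be a Pauli string on $B_r\setminus\{0\}$. The map $H\mapsto SHS$ only changes signs of parameters, so it preserves the distribution of the parameters in $B_r$. It conjugates every $W_H$ by $S$. The left side of \eqref{eq:loss} is therefore unchanged when $\rho_r$ is replaced by $S\rho_rS$. The average of $S\rho_rS$ over $S$ is at most $2/d$ times the identity, and \eqref{eq:loss} follows again.

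Take $\lambda=64A/(\eps^2\delta)$. By Markov's inequality, $\tr((1-\Pi)\tilde\rho)\le\eps^2/16$ with probability at least $1-\delta/2$. On this event, the gentle measurement lemma \cite[Section 9.4]{Wilde} gives
\[
\norm{\tilde\rho-\Pi\tilde\rho\Pi}_1\le2\sqrt{\tr((1-\Pi)\tilde\rho)}\le\eps/2 .
\]

The entries of $\sF^\dagger\tilde\rho\,\sF$ are $d^{-2}\rho\bigl((W_l)_H^\dagger(W_{l'})_H\bigr)$. Estimating all words of weight at most $2m$ to error $\eta$ determines this matrix to trace-norm error at most $d^2\eta$. The learner knows $H$ on $B_r$, and hence knows $\sF^+=\sF^{-1}\Pi$, which exists almost surely and has norm at most $e^\lambda$. Since
\[
\Pi\tilde\rho\Pi=(\sF^+)^\dagger(\sF^\dagger\tilde\rho\,\sF)\,\sF^+,
\]
the choice $\eta=\eps e^{-2\lambda}/(2d^2)$ gives $\Pi\tilde\rho\Pi$ to error $\eps/2$. By Lemma~\ref{lem:measure} with failure probability $\delta/2$, this takes $\exp(O(\lambda+m\log\lambda))=\exp(O(\lambda))$ experiments.
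\end{proof}

\section{Application to Disordered Lattices}\label{sec:disorder}

Distributions on $\mathbb R^3$ with cumulative distribution functions $f$ and $g$ are within L\'evy distance $\eps$ if $f(x-\eps\mathbf 1)-\eps\le g(x)\le f(x+\eps\mathbf 1)+\eps$ for all $x$, where $\mathbf 1=(1,1,1)$.

\begin{proof}[Proof of Corollary~\ref{cor:disorder}]
Generic couplings make $H$ regular for the point probe with a constant $\kappa$, for every choice of fields. Apply Theorem~\ref{thm:main} with $r=\lceil C\eps^{-2/D}\rceil$, $\delta=0.05$ and accuracy $\eps'=\eps/C$, for a large constant $C$. This takes the stated number of experiments.

Relabeling by a lattice symmetry preserves translation invariance and the multiset of fields in a ball. After relabeling, the output is $\eps'$-close to the truth up to rotations $O_v$ with $O_0=1$. We determine these rotations as follows.

For a direction $e\in L_1$, write the coupling from $v$ to $v+e$ as $\sigma_v\cdot J_e\sigma_{v+e}$. The matrix $G_e=J_eJ_e^{\mathsf T}$ does not depend on $v$. For $v\in B_{r-1}$, the output gives estimates $\hat G_{v,e}=O_vG_eO_v^{\mathsf T}+O(\eps')$. Choose $\hat O_v\in SO(3)$ to minimize
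\[
\max_e\norm{\hat O_v\hat G_{0,e}\hat O_v^{\mathsf T}-\hat G_{v,e}} .
\]
Then $\hat O_v^{\mathsf T}O_v$ commutes with every $G_e$ up to $O(\eps')$.

Only scalars commute with all the $G_e$. Indeed, their commutant is closed under transposition, and a nonscalar symmetric or nonzero antisymmetric real $3\times3$ matrix has a one-dimensional real eigenspace. That eigenspace would give a common eigenvector of the $G_e$. So $\hat O_v^{\mathsf T}O_v$ is within $O(\eps')$ of a scalar, and hence of the identity.

We thus recover the couplings and all fields in $B_{r-1}$ to error $\eps/2$. These fields are $\Omega(C^D\eps^{-2})$ independent samples from $\mu$. Orthants have bounded VC dimension, so with probability $0.95$ the empirical distribution function of the fields is uniformly within $\eps/2$ of the true one. The empirical distribution of the estimated fields is then within L\'evy distance $\eps$ of $\mu$.

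For the lower bound, treat the probe and the memory as one site. The Lieb--Robinson bound is insensitive to time-dependent on-site terms \cite{NSY}. For duration $1$, it shows that deleting the fields outside $B_\ell$ changes $U^\dagger EU$ by $O(e^{-\ell})$ whenever $E$ acts on that site and $\norm E\le1$. The maximally mixed state does not depend on the fields. So $Q$ experiments can be simulated to total variation $0.1$ from the fields in $B_\ell$, with $\ell=O(\log(2Q))$.

Now take the two distributions on $\{\pm(0,0,1)\}$ that give the upper point probability $\frac12\pm3\eps$. Their L\'evy distance exceeds $2\eps$, and distinguishing them takes $\Omega(\eps^{-2})$ samples. Hence $\ell^D=\Omega(\eps^{-2})$, and $Q\ge\exp(\Omega(\eps^{-2/D}))$.
\end{proof}

\begin{thebibliography}{HHJWY17}

\bibitem[AKLV13]{AKLV} I. Arad, A. Kitaev, Z. Landau, and U. Vazirani. An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162, 2013.

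\bibitem[BBBG09]{BBBG} D. Burgarth, S. Bose, C. Bruder, and V. Giovannetti. Local controllability of quantum networks. \emph{Phys. Rev. A} 79, 060305, 2009.

\bibitem[BG07]{BG} D. Burgarth and V. Giovannetti. Full control by locally induced relaxation. \emph{Phys. Rev. Lett.} 99, 100501, 2007.

\bibitem[BM09]{BM} D. Burgarth and K. Maruyama. Indirect Hamiltonian identification through a small gateway. arXiv:0903.0612, 2009.

\bibitem[BMN09]{BMN} D. Burgarth, K. Maruyama, and F. Nori. Coupling strength estimation for spin chains despite restricted access. \emph{Phys. Rev. A} 79, 020305, 2009.

\bibitem[BY12]{BY} D. Burgarth and K. Yuasa. Quantum system identification. \emph{Phys. Rev. Lett.} 108, 080502, 2012.

\bibitem[CCH25]{CCH} S. Chen, J. Cotler, and H.-Y. Huang. Quantum probe tomography. arXiv:2510.08499, 2025.

\bibitem[DPK09]{DPK} C. Di Franco, M. Paternostro, and M. S. Kim. Hamiltonian tomography in an access-limited setting without state initialization. \emph{Phys. Rev. Lett.} 102, 187203, 2009.

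\bibitem[HHJWY17]{HHJWY} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory} 63, 5628--5641, 2017.

\bibitem[LXG+26]{Liu} S. Liu, Z. Xu, A. V. Gorshkov, X. Wu, Y.-X. Wang, and Z.-Y. Wei. Learning many-body Hamiltonians using a local probe. arXiv:2610.02157, 2026.

\bibitem[MF19]{MF} K. Mitarai and K. Fujii. Methodology for replacing indirect measurements with direct measurements. \emph{Phys. Rev. Research} 1, 013006, 2019.

\bibitem[MKSI26]{QKL} S. Matsuura, Y. Kawamura, J. Salfi, and S. Iso. Quantum Krylov learning. arXiv:2610.00537, 2026.

\bibitem[MKS+26]{QNI} S. Matsuura, Y. Kawamura, J. Salfi, F. Nori, E. Baril, and S. Iso. Quantum nature import. arXiv:2612.13846, 2026.

\bibitem[MYLZ25]{MYLZ} B. T. McDonough, C. Yin, A. Lucas, and C. Zhang. Lieb--Robinson bounds with exponential-in-volume tails. arXiv:2502.02652, 2025.

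\bibitem[NSY19]{NSY} B. Nachtergaele, R. Sims, and A. Young. Quasi-locality bounds for quantum lattice systems, Part I. \emph{J. Math. Phys.} 60, 061101, 2019.

\bibitem[PGT25]{PGT} M. Peruzzo, T. Grigoletto, and F. Ticozzi. Reconstructing quantum states and expectations via dynamical tomography. arXiv:2509.24636, 2025.

\bibitem[PHW18]{PHW} G. A. Paz-Silva, M. J. W. Hall, and H. M. Wiseman. On the dynamics of initially correlated open quantum systems: theory and applications. arXiv:1810.12540, 2018.

\bibitem[PSA26]{PSA} N. Paul, T. Schuster, and J. Alicea. Learning quantum Hamiltonians from the dynamical structure factor. arXiv:2611.15859, 2026.

\bibitem[SC17]{SC} A. Sone and P. Cappellaro. Hamiltonian identifiability assisted by a single-probe measurement. \emph{Phys. Rev. A} 95, 022335, 2017.

\bibitem[ST04]{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 385--463, 2004.

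\bibitem[SW23]{SW} A. Strohmaier and E. Witten. The timelike tube theorem in curved spacetime. arXiv:2303.16380, 2023.

\bibitem[Wil17]{Wilde} M. M. Wilde. \emph{Quantum Information Theory}, second edition. Cambridge University Press, 2017.

\end{thebibliography}
\end{document}
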